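# In Hilbert's Quantifier-Free ε-Calculus, the First ε-Theorem Needs Only a Tower of Logarithmic Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hilbert and Bernays prove the first ε-theorem in two stages: they replace the quantifiers by ε-terms, and then they remove the ε-terms. We determine the cost of the second stage in terms of the number $N$ of symbols in the quantifier-free proof. Our setting is the usual ε-calculus with equality, given by axiom schemata and modus ponens, without extensionality. We show that the length of the Herbrand disjunction can be bounded by a tower of exponentials of height $O(\log N)$, and that this order is optimal. The bound is independent of the rank of the ε-terms. It depends on their Strahler number $s$, and the worst-case height is $3s$ up to an additive constant. As a consequence, no method can make the first stage efficient. There are existential formulas with proofs of length polynomial in $n$ in the predicate calculus, for which every proof of a disjunction of instances in this ε-calculus has length $2^{\Omega(n)}$.

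## 1 Introduction

### 1.1 The Historical Source of the Problem

The proof of the first ε-theorem in [Hilbert & Bernays, 1939] begins by removing the quantifiers from a given proof, using the explicit definitions

$$\exists x.\,A\ \Leftrightarrow\ A\{x\mapsto\varepsilon x.\,A\},\qquad\qquad \forall x.\,A\ \Leftrightarrow\ A\{x\mapsto\varepsilon x.\,\neg A\}.$$

The quantifier axioms thereby give way to *critical formulas*

$$A\{x\mapsto t\}\ \Rightarrow\ A\{x\mapsto\varepsilon x.\,A\}.$$

In a second stage these are removed in the order of decreasing *rank*. The rank measures the nesting of ε-terms that contain the variable bound by an enclosing ε.

Wirth [2016] proved that the first stage is confluent and terminating. He also pointed out that it is expensive, and asked for a closer study of the non-triviality of such higher-order definitions. Indeed, $n$ nested quantifiers can produce ε-terms of nesting depth $2^n-1$ [Wirth, 2008]. This leads to two questions:

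- Is the growth a defect of these two definitions, or does it affect every way of turning proofs with quantifiers into proofs with ε-terms?
- If we count the symbols of the quantifier-free proof, what does the second stage cost?

We answer the second question, and the answer to the first will follow from it.

### 1.2 Subject Matter

A formula is *elementary* if it contains neither quantifiers nor ε. An *ε-proof for* an elementary formula $E$ is a quantifier-free proof of a disjunction of instances of $E$, where the instances may contain ε-terms. The normal form of $\exists\bar x.\,E$ under the above definitions is one such instance. The extended first ε-theorem turns an ε-proof for $E$ into a valid disjunction of *elementary* instances. The least possible number of disjuncts is the *Herbrand complexity* $\mathrm{HC}(E)$.

Write $2_0(x)=x$ and $2_{h+1}(x)=2^{2_h(x)}$. To each ε-proof with $N$ symbols we assign a *Strahler number* $s\le\log_2(N+1)$, and we prove the following.

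1. $\mathrm{HC}(E)\le 2_{3s+1}(N^c)$ for an absolute constant $c$ (Theorem 3.1).
2. For each fixed $s\ge2$, ε-proofs of Strahler number at most $s$ and of length polynomial in $m$ can have $\mathrm{HC}(E)\ge2_{3s-4}(m)$. In terms of $N$ alone, the worst-case height of the tower is $\Theta(\log N)$ (Theorem 3.6).
3. There are elementary formulas $E_n$ such that $\exists\bar x.\,E_n$ has a proof of length $n^{O(1)}$ in the predicate calculus, whereas the shortest ε-proof for $E_n$ has length $2^{\Theta(n)}$ (Theorem 3.7).

The calculus is defined in §2.3. It contains the equality axioms for ε-terms. It has no extensionality axiom, no arithmetical critical formulas, and no rule of substitution for formula variables. The upper bound in item 1 and the exponential separation in item 3 also hold without equality. Our proofs of optimality use equality.

### 1.3 A Conflict with the Known Bounds?

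For the calculus without equality, Moser & Zach [2006, Theorem 16] obtain $\mathrm{HC}(E)\le2_{2k}(3k)$, where $k-1$ is the number of critical formulas. Their proof spends two exponentials on each rank that occurs. Miyamoto & Moser [2019] extend the analysis to equality. Both papers also give non-elementary lower bounds, following Statman [1979] and Orevkov [1982]. For the predicate calculus, the height of the tower is known to grow linearly with the depth of the cut formulas, cf. [Pudlák, 1998], [Buss, 2012].

The lower bounds for the ε-calculus count lines or critical formulas. In these measures the first stage is almost free: it at most triples the number of lines [Moser & Zach, 2006, Lemma 7]. Our results show that a tower of linear height requires exponentially long lines.

Nor is there a conflict with the non-elementary speed-up of Baaz & Lolić [2024], who compare ε-proofs with *cut-free* proofs in the predicate calculus. We admit cuts. To the best of our knowledge, neither a bound of logarithmic height nor a superpolynomial speed-up of the predicate calculus over arbitrary ε-proofs has been published before.

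### 1.4 Alternative Proofs by Measuring Formulas or by Induction on the Rank?

A lower bound on the length of translated formulas does not yield item 3. An ε-proof for $E_n$ may use entirely different lemmas, and its ε-terms need not arise from quantifiers at all.

Paying for each rank does not yield item 1. Consider

$$g_1(x)=\varepsilon y.\,P(x,y),\qquad g_{k+1}(x)=\varepsilon y.\,P(x,g_k(y)).$$

The term $g_k(x)$ has rank $k$ and length $O(k)$. Thus a proof with $O(k^2)$ symbols can contain critical formulas of $k$ different ranks.

However, each $g_{k+1}$ calls its predecessor only once. Our main tool, Theorem 2.3, removes any system of such single calls *all at once*, with three exponentials, however deep the system is. A further round is needed only for a term that makes two calls of the highest complexity, and such a term is about twice as long as these calls must be.

We use several known ideas. The counting in Lemma 2.2 is the classical one from the ε-substitution method, cf. [Ackermann, 1940]. Our procedures are adaptive Student–Teacher strategies, cf. [Buss & Pudlák, 2026]. Keeping a predicate empty whenever this is consistent is reminiscent of the low basis theorem [Jockusch & Soare, 1972]. The branching measure for trees is that of [Strahler, 1957]. Finally, our hard formulas combine the iterated doubling of [Statman, 1979], the argument stacks of [Krivine, 2009], and the existence of kernels in acyclic graphs [von Neumann & Morgenstern, 1944].

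## 2 Background and Tools

### 2.1 Basic Notions and Notation

The *length* of a term, formula, or proof is its number of symbols. A variable counts as one symbol, and punctuation is not counted. The connectives include the constant $\bot$. Signatures contain at least one individual constant, and structures interpret $=$ as identity. Thus a valid elementary formula without $=$ is a propositional tautology. By $\log^*x$ we denote the least $h$ with $2_h(1)\ge x$.

A *procedure* over a signature $\Sigma$ runs deterministically on a $\Sigma$-structure $\mathfrak M$. It *holds* a finite list of elements of $\mathfrak M$, which is initially empty. In one step it does one of two things:

- it applies a function symbol or constant to held elements, and then holds the value as well;
- it tests a predicate symbol, or $=$, on held elements.

Its next action is determined by the outcomes of the earlier tests. All bookkeeping is free. The *cost* of a procedure is the maximal number of steps over all structures.

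A *refutation* of a set $T$ of elementary formulas is a procedure that, on every structure, returns a *false instance* of $T$. This means a formula $A(\bar x)\in T$ together with held elements $\bar a$ such that $A(\bar a)$ is false.

**Lemma 2.1** *If $\{\neg E\}$ has a refutation of cost $q$, then $\mathrm{HC}(E)\le2^q$.*

**Proof of Lemma 2.1** There are at most $2^q$ complete sequences of test outcomes. Each determines ground terms that denote the returned elements. In every structure, one of the corresponding instances of $E$ is true. **Q.e.d. (Lemma 2.1)**

We also need procedures with unreliable oracles. A *record* is a finite list of elements together with a label, which is a string that determines the length of the list. An *oracle* is an arbitrary function from records to records. A procedure may put a record of held elements to an oracle as a *question*. This counts as one step, plus one for each element in the question. The procedure then holds the elements of the answer, and its further actions may depend on the label of the answer.

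For oracles $O_1,\dots,O_k$ we fix, for each $i$, a notion of *solution* of a question to $O_i$. This notion may depend on $\mathfrak M$ and on $O_1,\dots,O_{i-1}$, but not on the other oracles. A *mistake* of $O_i$ is a pair $(X,Y)$ of records of held elements such that

- $X$ has been put to $O_i$,
- $Y$ is a solution of $X$, and
- $O_i(X)$ is not a solution of $X$.

A *$k$-refutation* of $T$ is a procedure with $k$ oracles that, for every structure and all oracles, returns a false instance of $T$ or a mistake of a specified oracle. Its cost is the maximum over all structures and oracles. A $0$-refutation is just a refutation.

**Lemma 2.2** *If $T$ has a $(k+1)$-refutation of cost $q$, then it has a $k$-refutation of cost at most $8^q$.*

**Proof of Lemma 2.2** We keep a table, initially empty, that assigns solutions to some questions for $O_{k+1}$. We run the given procedure and answer its questions to $O_{k+1}$ from the table. A question that is not in the table receives a fixed record without elements.

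If the run returns a mistake $(X,Y)$ of $O_{k+1}$, we enter $X\mapsto Y$ in the table and start a new run. Any other result is passed on. The notions of solution do not depend on $O_{k+1}$. Hence all entries remain solutions, and $X$ was not in the table before.

Assign to each run the word in $\{0,1\}^q$ whose $i$-th letter is $1$ iff there is an $i$-th question to $O_{k+1}$ and it is found in the table. The new run agrees with the old one until $X$ is asked for the first time. At that place the letter changes from $0$ to $1$. So the words increase lexicographically, and there are at most $2^q$ runs.

Looking up a question with $l$ elements takes at most $l\cdot2^q$ equality tests. Therefore each run costs at most $q\cdot2^q$, and the total is at most $q\cdot4^q\le8^q$. **Q.e.d. (Lemma 2.2)**

### 2.2 A Theorem on Single Calls as the Main Tool

**Theorem 2.3** *There is a constant $\kappa\ge1$ with the following property. Let $T$ be a set of elementary $\Sigma$-formulas, and let $f_1,\dots,f_d$ be new function symbols. For $1\le i\le d$, let $A_i(\bar x,y)$ be an elementary formula of the extended signature with all variables displayed, and set*

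$$C_i\ :=\ \big(A_i(\bar x,y)\Rightarrow A_i(\bar x,f_i(\bar x))\big).$$

*Assume that*

1. *at most one subterm of $A_i$, which may occur several times, has its head symbol among $f_1,\dots,f_d$;*
2. *if there is such a subterm, its head symbol is some $f_j$ with $j<i$;*
3. *$T\cup\{C_1,\dots,C_d\}$ has a refutation of cost at most $q$, where $q\ge2$ also bounds $d$, the arities of the $f_i$, and the lengths of the $C_i$.*

*Then $T$ has a refutation over $\Sigma$ of cost at most $2_3(q^\kappa)$.*

**Proof of Theorem 2.3** Since $8^{8^{8^x}}\le2_3(3x+3)$, it suffices by Lemma 2.2 to construct a $3$-refutation of $T$ whose cost is polynomial in $q$.

*The graph.* Add a dummy constant $f_0$. By items 1 and 2 we can write

$$A_i(\bar x,y)=R_i\big(\bar x,\,y,\,f_{j(i)}(\bar t_i(\bar x,y))\big),$$

where $0\le j(i)<i$, and $R_i$ and $\bar t_i$ are over $\Sigma$. If $A_i$ contains no new symbol, we take $j(i)=0$, and $R_i$ ignores its last argument.

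Let $\mathfrak M$ be a $\Sigma$-structure. A *node* is a pair $u=(i,\bar a)$, where $0\le i\le d$ and $\bar a$ is a tuple of arguments for $f_i$. Its *height* is $i$. A *vertex over* $u$ is a pair $(u,b)$ with $b\in\mathfrak M$. The edges are

$$\big((i,\bar a),\,b\big)\ \longrightarrow\ \big((j(i),\bar t_i(\bar a,b)),\,b'\big)\qquad\text{for } i\ge1 \text{ and } \mathfrak M\models R_i(\bar a,b,b').$$

Heights decrease along edges, so a path has at most $d$ edges. An interpretation of $f_0,\dots,f_d$ is the same as a set $S$ with exactly one vertex over each node. Under this interpretation,

$$A_i(\bar a,b)\text{ is true}\quad\text{iff}\quad((i,\bar a),b)\text{ has an edge into }S.\tag{1}$$

*Positions.* A *position* is a pair $\gamma=(p,D)$ with the following properties.

- $p$ is a finite set of vertices, at most one over each node. Their nodes are *decided* by $\gamma$.
- $D$ is a set of decided nodes.
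- Every vertex in $p$ over a node outside $D$ has an edge into $p$.

Informally, the nodes in $D$ have received a default value, and we have promised that no vertex over them will get an edge into $p$. A position $(p',D')$ *extends* $\gamma$ if $p\subseteq p'$ and $D\subseteq D'$.

A vertex is *$\gamma$-available* if it belongs to $p$ or its node is undecided. A vertex that is available for an extension of $\gamma$ is also $\gamma$-available. A *$\gamma$-threat* to a vertex $\xi$ is a path

$$\xi_0\to\xi_1\to\dots\to\xi_k=\xi,\qquad k\ge1,$$

such that $\xi_0$ lies over a node in $D$ and the inner vertices $\xi_1,\dots,\xi_{k-1}$ are $\gamma$-available.

*The oracles.* We represent all these objects by records. Each position keeps the representation with which it was created. The questions and their solutions are as follows.

| Oracle | Question | Solutions | Derived notion |
|---|---|---|---|
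| $O_1$ | $(\gamma,\xi)$ | $\gamma$-threats to $\xi$ | $\xi$ is *$\gamma$-safe* if it is $\gamma$-available and $O_1(\gamma,\xi)$ is not a solution |
| $O_2$ | $(\gamma,w)$ | $\gamma$-safe vertices over $w$ | $w$ is *$\gamma$-blocked* if $O_2(\gamma,w)$ is not a solution |
| $O_3$ | $\gamma$ | $\gamma$-blocked nodes | $\gamma$ is *good* if $O_3(\gamma)$ is not a solution |

Other records have no solutions. The solutions for each oracle depend only on $\mathfrak M$ and the earlier oracles, as required.

Each derived notion can be tested with at most three questions, an availability test, and the inspection of one path with at most $d$ edges. Answers of the wrong shape are recognized by their labels. So the cost of such a test is polynomial in $q$ and the size of $\gamma$.

We shall reason with four rules.

- **(R0)** If $\xi$ is $\gamma$-available but not $\gamma$-safe, then $O_1(\gamma,\xi)$ is a $\gamma$-threat to $\xi$.
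- **(R1)** If we hold a $\gamma$-threat to $\xi$, then $\xi$ is not $\gamma$-safe.
- **(R2)** If $w$ is $\gamma$-blocked and we hold a vertex $\xi$ over $w$, then $\xi$ is not $\gamma$-safe.
- **(R3)** If $\gamma$ is good and we hold a node $w$, then $O_2(\gamma,w)$ is a $\gamma$-safe vertex over $w$. In particular, if $w$ is decided, the vertex of $p$ over $w$ is $\gamma$-safe.

Rule (R0) is true by definition. A failing instance of (R1), (R2), or (R3) gives a mistake of $O_1$, $O_2$, or $O_3$, respectively.

Our procedure follows the argument below. Whenever the argument applies a rule, the procedure checks this instance and returns the mistake if it fails. Whenever the argument refutes an assumption, the procedure tests the assumption. If it holds, the procedure follows the refutation, which must then end in a mistake. We may therefore suppose that all applied instances of the rules are true.

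<u>Claim 1:</u> The position $\gamma=(\emptyset,\emptyset)$ is good.

<u>Proof of Claim 1:</u> Otherwise $w=O_3(\gamma)$ is a $\gamma$-blocked node. A constant of $\Sigma$ gives us a vertex over $w$, and this vertex is $\gamma$-available. By (R2) and (R0) we obtain a $\gamma$-threat to it. This is impossible, as $D=\emptyset$. <u>Q.e.d. (Claim 1)</u>

<u>Claim 2:</u> Given a good position $\gamma=(p,D)$ and a node $u$ of height $h$, we can find a good extension of $\gamma$ that decides $u$. The newly decided nodes have pairwise different heights, all at most $h$.

<u>Proof of Claim 2:</u> By induction on $h$. We may assume that $u$ is undecided. Rule (R3) gives a $\gamma$-safe vertex $\xi$ over $u$. Set

$$\gamma_1:=(p\cup\{\xi\},\ D\cup\{u\}).$$

If $\gamma_1$ is good, we are done. Otherwise $w:=O_3(\gamma_1)$ is a $\gamma_1$-blocked node. By (R2) and (R0) we have:

$$\text{To any }\gamma_1\text{-available vertex over }w\text{ that we hold, we obtain a }\gamma_1\text{-threat.}\tag{2}$$

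*The node $w$ is lower than $u$.* If $w=u$, set $\eta:=\xi$. Otherwise let $\eta$ be the $\gamma$-safe vertex over $w$ given by (R3). In both cases $\eta$ is $\gamma$-safe and $\gamma_1$-available. So (2) gives a $\gamma_1$-threat to $\eta$. Its inner vertices are $\gamma$-available, but by (R1) it is not a $\gamma$-threat. Hence it starts over $u$, and the height of $w$ is less than $h$.

*Deciding $u$.* By the induction hypothesis we find a good extension $\gamma_2=(p_2,D_2)$ of $\gamma$ that decides $w$. On nodes higher than $w$, it agrees with $\gamma$. Let $\zeta\in p_2$ be the vertex over $w$. It is $\gamma$-available, and since $w\ne u$, it is $\gamma_1$-available. So (2) gives a $\gamma_1$-threat

$$\xi_0\to\dots\to\xi_k=\zeta.$$

The inner vertices are $\gamma$-available and lie over nodes higher than $w$. Hence they are $\gamma_2$-available. By (R3), $\zeta$ is $\gamma_2$-safe, so by (R1) the path is not a $\gamma_2$-threat. As $D\subseteq D_2$, the vertex $\xi_0$ lies over $u$.

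Let $l$ be least with $\xi_l\in p_2$. Since $\gamma_2$ does not decide $u$, we have $l\ge1$. The nodes of $\xi_0,\dots,\xi_{l-1}$ are undecided in $\gamma_2$. Their heights are pairwise different, greater than that of $w$, and at most $h$. Therefore

$$\gamma':=(p_2\cup\{\xi_0,\dots,\xi_{l-1}\},\ D_2)$$

is a position that extends $\gamma$, decides $u$, and satisfies the condition on heights.

*The position $\gamma'$ is good.* Otherwise $v:=O_3(\gamma')$ is a $\gamma'$-blocked node. Note that every $\gamma'$-threat is a $\gamma_2$-threat. There are two cases.

- Some $\xi_i$ with $i<l$ lies over $v$. Then $\xi_i$ is $\gamma'$-available, and (R2) and (R0) give a $\gamma'$-threat to $\xi_i$. Prolong it by $\xi_i\to\dots\to\xi_l$. As $\xi_i,\dots,\xi_{l-1}$ are $\gamma_2$-available, the result is a $\gamma_2$-threat to $\xi_l\in p_2$. This contradicts (R3) and (R1).
- No such $\xi_i$ lies over $v$. Then the $\gamma_2$-safe vertex over $v$ given by (R3) is $\gamma'$-available. By (R2) and (R0) we obtain a $\gamma'$-threat to it. This is a $\gamma_2$-threat, contradicting (R1).

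<u>Q.e.d. (Claim 2)</u>

*The simulation.* We start with the position of Claim 1 and simulate the refutation of item 3. When it applies $f_i$ to $\bar a$, we use Claim 2 to decide the node $(i,\bar a)$, and we answer with the chosen value. At every moment, the simulated run is part of the actual run on the expansion of $\mathfrak M$ by any interpretation $S\supseteq p$. So it stops within $q$ steps and returns an instance that is false in all these expansions. If this is an instance of $T$, we return it.

Suppose that it is $C_i(\bar a,b)$. By Claim 2 we extend the current position to a good position $\gamma=(p,D)$ that decides both $u=(i,\bar a)$ and $(j(i),\bar t_i(\bar a,b))$. Fix an interpretation $S\supseteq p$.

The premise of $C_i(\bar a,b)$ is true. By (1), the vertex $(u,b)$ has an edge to some $\zeta\in S$, and $\zeta\in p$ because its node is decided. The conclusion of $C_i(\bar a,b)$ is false. By (1), the vertex of $p$ over $u$ has no edge into $p$, and so $u\in D$. Thus $(u,b)\to\zeta$ is a $\gamma$-threat to a vertex of $p$. This contradicts (R3) and (R1).

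*The cost.* The simulation invokes Claim 2 at most $q+2$ times. Each invocation has at most $d+1$ levels of recursion, with a bounded number of tests and rule applications on each level. All positions have $O(q^2)$ vertices, each given by at most $q+1$ elements. So the total cost is polynomial in $q$. **Q.e.d. (Theorem 2.3)**

### 2.3 Terms, Proofs, Matrices, Strahler Numbers

Terms and formulas of the *ε-calculus* are built without quantifiers, with the additional clause that $\varepsilon y.\,A$ is a term for every formula $A$. We identify expressions that differ only in the names of bound variables, and substitution avoids capture. An *ε-proof* is a sequence of formulas obtained by modus ponens from the following axioms:

- all propositional tautologies;
- the equality axioms $t=t$ and $t=t'\Rightarrow(A\{y\mapsto t\}\Leftrightarrow A\{y\mapsto t'\})$;
- the critical formulas $A\{y\mapsto t\}\Rightarrow A\{y\mapsto\varepsilon y.\,A\}$, where $y$ occurs free in $A$.

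Here $A$, $t$, and $t'$ may contain ε. If $y$ is not free in $A$, the last formula is a tautology anyway.

Let $e$ be an ε-term. An occurrence of a term properly inside $e$ is *independent* if none of its free variables is bound there by an ε of $e$. Replace the maximal independent occurrences $t_1,\dots,t_k$, from left to right, by distinct variables $x_1,\dots,x_k$. The result

$$g=\varepsilon y.\,A_g(\bar x,y)$$

is the *matrix* of $e$, and $e=g\{\bar x\mapsto\bar t\}$. Every free variable of $e$ lies within the $t_i$. So for any substitution $\sigma$, the term $e\sigma$ has the same matrix, with the arguments $t_i\sigma$. A matrix is *critical* in a proof if it is the matrix of the term $\varepsilon y.\,A$ of one of its critical formulas.

We introduce a function symbol $f_g$ for each matrix $g$, and translate expressions into elementary ones by

$$e^*:=f_g(t_1^*,\dots,t_k^*).$$

The translation commutes with all other constructors. It does not increase lengths, and by the above remark it commutes with substitution. Hence we get:

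**Corollary 2.4** *The translation preserves modus ponens, and it maps tautologies and equality axioms to valid formulas. It maps a critical formula with matrix $g$ to an instance of*

$$C_g\ :=\ \big(A_g^*(\bar x,y)\Rightarrow A_g^*(\bar x,f_g(\bar x))\big).$$

A *call* of $g$ is a subterm of $A_g^*$ of the form $f_h(\dots)$, and $h$ is the matrix of this call. Identical subterms count as one call.

Let $\#G$ be the number of ε-symbols in an expression $G$. Each variable $x_i$ occurs exactly once in a matrix. By induction on $G$, it follows that $\#G$ is the sum of the numbers $\#h$ over all occurrences of symbols $f_h$ in $G^*$. Therefore

$$\#g\ \ge\ 1+\sum_{\text{calls }f_h(\dots)\text{ of }g}\#h.\tag{3}$$

We define the *Strahler number* $\mathrm{st}(g)$ by recursion on $\#g$. If $g$ has no calls, then $\mathrm{st}(g):=1$. Otherwise let $j$ be the greatest Strahler number of the matrix of a call, and set

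$$\mathrm{st}(g):=\begin{cases}j&\text{if exactly one call attains }j,\\ j+1&\text{if at least two calls attain }j.\end{cases}$$

Taking $j+1$ in both cases would give the rank. The Strahler number of a proof is the maximum over its critical matrices, or $0$ if there are none. By induction, (3) yields:

**Corollary 2.5** *Every matrix $g$ satisfies $\#g\ge2^{\mathrm{st}(g)}-1$. Hence an ε-proof of length $N$ has Strahler number at most $\log_2(N+1)$.*

## 3 The Concrete Bounds

### 3.1 The Upper Bound

**Theorem 3.1** *There is a constant $c$ such that, if there is an ε-proof of length $N$ and Strahler number $s$ for the elementary formula $E$, then*

$$\mathrm{HC}(E)\ \le\ 2_{3s+1}(N^c).$$

**Proof of Theorem 3.1** For $0\le j\le s$, let $G_j$ be the set of critical matrices of Strahler number at most $j$, and set

$$T_j:=\{\neg E\}\cup\{C_g\mid g\in G_j\}.$$

Let $\Sigma_0$ consist of the original signature and the symbols $f_h$ of the non-critical matrices. Set $\Sigma_j:=\Sigma_0\cup\{f_g\mid g\in G_j\}$. The matrices of the calls of $g$ have Strahler numbers at most $\mathrm{st}(g)$. So $T_j$ is a set of $\Sigma_j$-formulas.

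The set $T_s$ has a refutation of cost at most $q_s:=N+1$. Indeed, give all variables the value of a constant, and evaluate the translated proof. By Corollary 2.4, some translated critical formula is false, or the translated end formula is true. In the first case we hold a false instance of some $C_g$, and in the second a false instance of $\neg E$. Note that $N$ also bounds the number of critical matrices $g$, their arities, and the lengths of the $C_g$.

Suppose that $j\ge1$ and that $T_j$ has a refutation over $\Sigma_j$ of cost at most $q_j$, where $q_j>N$. List the matrices in $G_j\setminus G_{j-1}$ in the order of non-decreasing $\#g$. By the definition of the Strahler number, each has at most one call whose matrix is in the list. By (3), that matrix comes earlier in the list. So Theorem 2.3 gives a refutation of $T_{j-1}$ over $\Sigma_{j-1}$ of cost at most

$$q_{j-1}:=2_3(q_j^\kappa).$$

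We have $q_{j-1}^{\kappa+1}\le2_3(q_j^\kappa+1)\le2_3(q_j^{\kappa+1})$, and therefore $q_0\le2_{3s}((N+1)^{\kappa+1})$.

In the resulting refutation of $T_0=\{\neg E\}$, replace each application of a remaining symbol $f_h$ by the evaluation of a fixed constant. This amounts to interpreting these symbols as constant functions, so it yields a refutation over the original signature. Now apply Lemma 2.1. **Q.e.d. (Theorem 3.1)**

### 3.2 Formulas of High Herbrand Complexity

Let $n,m\ge1$. We use constants $\mathsf{nil},\mathsf c_0,\dots,\mathsf c_{n+1}$, unary function symbols $\mathsf{hd}$ and $\mathsf{tl}$, a pairing $\langle x,y\rangle$, an application $x\cdot y$ that associates to the left, and a binary predicate $\rhd$. Set

$$\tau:=\big(\mathsf c_{n+1}\cdot(\mathsf c_{n+1}\cdot(\cdots(\mathsf c_{n+1}\cdot\mathsf c_n)\cdots))\big)\cdot\mathsf c_{n-1}\cdot\ldots\cdot\mathsf c_0,$$

with $m$ occurrences of $\mathsf c_{n+1}$. Abbreviate $z_1:=\mathsf{hd}\,z$, $z_2:=\mathsf{hd}\,\mathsf{tl}\,z$, and $z_3:=\mathsf{tl}\,\mathsf{tl}\,z$. Let $\Gamma$ be the conjunction of the following formulas:

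$$\begin{array}{ll}
(\Gamma1)&\mathsf{hd}\langle x,y\rangle=x\ \wedge\ \mathsf{tl}\langle x,y\rangle=y\\
(\Gamma2)&(x=y\ \wedge\ y\rhd z)\ \Rightarrow\ x\rhd z\\
(\Gamma3)&\langle x,y\rangle\rhd z\ \Leftrightarrow\ (x\rhd z\ \vee\ y\rhd z)\\
(\Gamma4)&x\cdot y\rhd z\ \Rightarrow\ x\rhd\langle y,z\rangle\\
(\Gamma5)&\neg(\mathsf{nil}\rhd z)\ \wedge\ \neg(\mathsf c_0\rhd z)\\
(\Gamma6)&\mathsf c_1\rhd z\ \Rightarrow\ (z=\langle\mathsf{hd}\,z,\mathsf{tl}\,z\rangle\ \wedge\ \mathsf{hd}\,z\rhd\mathsf{tl}\,z)\\
(\Gamma7)&\mathsf c_k\rhd z\ \Rightarrow\ (z=\langle z_1,\langle z_2,z_3\rangle\rangle\ \wedge\ z_1\cdot(z_1\cdot z_2)\rhd z_3)\qquad(2\le k\le n+1)\\
(\Gamma8)&\neg(x_0\rhd x_1\ \wedge\ \dots\ \wedge\ x_{n+2}\rhd x_{n+3})\\
(\Gamma9)&\tau\rhd\mathsf{nil}
\end{array}$$

Set $E_{n,m}:=\neg\Gamma$. This formula has length $O(n+m)$.

**Lemma 3.2** $\mathrm{HC}(E_{n,m})\ge2_n(m)$.

**Proof of Lemma 3.2** Set $F_0:=\mathbb N$, and let $F_{k+1}$ be the set of all functions from $F_k$ to $F_k$. We regard these sets as disjoint. Our universe is the closure of $\{\mathsf{nil}\}\cup F_0\cup\dots\cup F_{n+1}$ under a free pairing, so its elements are finite binary trees.

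Let $\mathsf{hd}$ and $\mathsf{tl}$ be the projections on pairs. Let $a\cdot b:=a(b)$ if $a\in F_{k+1}$ and $b\in F_k$. In all other cases these three functions have the value $\mathsf{nil}$. Let $\mathsf c_0$ be $0$, let $\mathsf c_1$ be the successor function, and for $k\ge2$ let $\mathsf c_k\in F_k$ be the function $a\mapsto a\circ a$. For $k\ge2$, the $i$-th iterate of $\mathsf c_k$ maps $\mathsf c_{k-1}$ to its $2^i$-th iterate. Hence $\tau$ has the value $2_n(m)$.

Define the sets of argument lists by

$$L_0:=\{\mathsf{nil}\},\qquad L_{k+1}:=\{\langle b,\rho\rangle\mid b\in F_k,\ \rho\in L_k\}.$$

For $a\in F_k$ and $\rho\in L_k$, define $a[\rho]\in\mathbb N$ by $a[\mathsf{nil}]:=a$ and $a[\langle b,\rho'\rangle]:=(a\cdot b)[\rho']$.

For each $j<2_n(m)$ we obtain a structure $\mathfrak M_j$ by letting $b\rhd\rho$ hold iff, for some $k$, we have $\rho\in L_k$ and the tree $b$ has a leaf $a\in F_k$ with $a[\rho]>j$.

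The formulas (Γ1), (Γ2), (Γ3), (Γ5), and (Γ9) clearly hold in $\mathfrak M_j$. We check the others.

- (Γ4): The premise implies $x\in F_{k+1}$, $y\in F_k$, and $z\in L_k$ for some $k$. Then $x[\langle y,z\rangle]=(x\cdot y)[z]>j$.
- (Γ7): The premise implies $z\in L_k$. So $z=\langle z_1,\langle z_2,z_3\rangle\rangle$ and $(z_1\cdot(z_1\cdot z_2))[z_3]=\mathsf c_k[z]>j$.
- (Γ8): Let the order of a tree be the greatest $k$ such that it has a leaf in $F_k$, or $-1$ if there is none. The elements of $L_k$ have order $k-1$. So the order decreases along $\rhd$, and a path has at most $n+2$ edges.
- (Γ6): The premise means that $z=\langle i,\mathsf{nil}\rangle$ with $i+1>j$, and the conclusion then means that $i>j$. So this formula fails only for $z=\langle j,\mathsf{nil}\rangle$.

Fix an assignment of the variables. The values of terms do not depend on $j$. Hence each elementary instance of $E_{n,m}$ is true in at most one $\mathfrak M_j$. A valid disjunction of instances must have a true disjunct in each of them. **Q.e.d. (Lemma 3.2)**

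### 3.3 Proofs with and without Quantifiers

Think of $x\rhd y$ as a move in a game that is lost by the player who cannot move. Let $W_k(x)$ say that the player to move at $x$ does not lose if the game is cut off after $k$ moves, with the player then to move counted as the loser. Let $\mu_k(x)$ be a winning move. Formally, set $r:=n+4$ and $W_0(x):=\bot$, and consider for $1\le k\le r$ the formulas

$$\begin{array}{ll}
(\mathrm a_k)&W_k(x)\ \Rightarrow\ \big(x\rhd\mu_k(x)\ \wedge\ \neg W_{k-1}(\mu_k(x))\big),\\[2pt]
(\mathrm b_k)&\big(x\rhd y\ \wedge\ \neg W_{k-1}(y)\big)\ \Rightarrow\ W_k(x).
\end{array}$$

In the next lemma, $W_1,\dots,W_r$ and $\mu_1,\dots,\mu_r$ are just new symbols.

**Lemma 3.3** *There is a propositionally unsatisfiable set of instances of $\Gamma$, $(\mathrm a_k)$, and $(\mathrm b_k)$ whose total length is polynomial in $n+m$.*

**Proof of Lemma 3.3** For $i,j\ge1$ and $y=\mu_i(x)$, the formulas $(\mathrm a_i)$ and $(\mathrm b_j)$ give

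$$\big(W_i(x)\wedge\neg W_j(x)\big)\ \Rightarrow\ \big(x\rhd y\ \wedge\ W_{j-1}(y)\ \wedge\ \neg W_{i-1}(y)\big).$$

Starting from $W_{r-1}(x)\wedge\neg W_r(x)$, we can apply this $n+3$ times, which contradicts (Γ8). Hence $W_{r-1}(x)\Rightarrow W_r(x)$. Set $K(x):=\neg W_r(x)$ and $\mu:=\mu_r$. From this implication and $(\mathrm b_r)$, and from $(\mathrm a_r)$ and the converse implication, which is derived in the same way, we get

$$\begin{array}{ll}
(\mathrm K1)&x\rhd y\ \Rightarrow\ \neg(K(x)\wedge K(y)),\\[2pt]
(\mathrm K2)&\neg K(x)\ \Rightarrow\ \big(x\rhd\mu(x)\ \wedge\ K(\mu(x))\big).
\end{array}$$

We now derive a contradiction in five steps.

1. By (K1) and (K2), $K(y)$ follows from $K(x)$ and $y\rhd\mu(y)\Rightarrow x\rhd\mu(y)$. So (Γ2) gives $(x=y\wedge K(x))\Rightarrow K(y)$, and (Γ3) gives $K(\langle x,y\rangle)\Rightarrow(K(x)\wedge K(y))$.
2. $K(x)$ and $K(y)$ imply $K(\langle x,y\rangle)$. Otherwise, for $z=\mu(\langle x,y\rangle)$, we have $K(z)$ by (K2), and $x\rhd z$ or $y\rhd z$ by (Γ3). This contradicts (K1).
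3. $K(x)$ and $K(y)$ imply $K(x\cdot y)$. Otherwise, for $z=\mu(x\cdot y)$, we have $K(\langle y,z\rangle)$ by (K2) and step 2, and $x\rhd\langle y,z\rangle$ by (Γ4). This contradicts (K1).
4. $K$ holds for all constants. For $\mathsf{nil}$ and $\mathsf c_0$ this follows from (K2) and (Γ5). Suppose $\neg K(\mathsf c_k)$ with $k\ge1$, and set $z=\mu(\mathsf c_k)$. Then $\mathsf c_k\rhd z$ and $K(z)$. For $k=1$, (Γ6) and step 1 give $K(\mathsf{hd}\,z)$, $K(\mathsf{tl}\,z)$, and $\mathsf{hd}\,z\rhd\mathsf{tl}\,z$. For $k\ge2$, (Γ7) and steps 1 and 3 give $K(z_1\cdot(z_1\cdot z_2))$, $K(z_3)$, and $z_1\cdot(z_1\cdot z_2)\rhd z_3$. Both contradict (K1).
5. Step 4 and $n+m$ applications of step 3 give $K(\tau)$. Together with $K(\mathsf{nil})$ and (Γ9), this contradicts (K1).

We have used $O(n+m)$ instances of (K1) and (K2). Each rests on $O(n)$ instances of the given formulas, and all terms have length $O(n+m)$. **Q.e.d. (Lemma 3.3)**

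By the *predicate calculus* we mean a standard Hilbert-style calculus, natural deduction, or the sequent calculus with cut. These simulate each other polynomially, cf. [Pudlák, 1998].

**Lemma 3.4** *The existential closure of $E_{n,m}$ has a proof of length polynomial in $n+m$ in the predicate calculus. This proof uses neither ε nor equality axioms.*

**Proof of Lemma 3.4** Define $W_k(x):=\exists y.\,(x\rhd y\wedge\neg W_{k-1}(y))$, a formula of length $O(k)$. In the set of Lemma 3.3, replace the terms of the form $\mu_k(t)$ by new variables, with one variable for each such term.

Assume the universal closure of $\Gamma$. The instances of $\Gamma$ and $(\mathrm b_k)$ follow by quantifier axioms. An instance of $(\mathrm a_k)$ has become

$$W_k(t)\Rightarrow\big(t\rhd v\wedge\neg W_{k-1}(v)\big),$$

where the new variable $v$ does not occur in $t$. Prefixed with $\exists v$, this formula has a proof with a bounded number of steps. We discharge these instances by $\exists$-elimination, in the order of non-increasing length of the replaced terms. Then $v$ does not occur in the instances that remain, so the eigenvariable condition is met. This refutes the universal closure of $\Gamma$. **Q.e.d. (Lemma 3.4)**

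For the ε-calculus we define $W_k$ differently. A single ε-term chooses the whole list of moves of the first player, against the strategies $\mu_{k-1},\mu_{k-3},\dots$ of the opponent.

**Lemma 3.5** *There is an ε-proof for $E_{n,m}$ of length $2^{O(n)}m^{O(1)}$ and Strahler number at most $\lceil(n+4)/3\rceil$.*

**Proof of Lemma 3.5** Define by simultaneous recursion

$$e_k(x):=\varepsilon z.\,B_k(x,z),\qquad\mu_k(x):=\mathsf{hd}\,e_k(x),\qquad W_k(x):=B_k(x,e_k(x)),$$

where $B_0(x,z):=\bot$, $B_1(x,z):=x\rhd\mathsf{hd}\,z$, and for $k\ge2$

$$B_k(x,z)\ :=\ x\rhd\mathsf{hd}\,z\ \wedge\ \Big(\mathsf{hd}\,z\rhd\mu_{k-1}(\mathsf{hd}\,z)\ \Rightarrow\ B_{k-2}\big(\mu_{k-1}(\mathsf{hd}\,z),\ \mathsf{tl}\,z\big)\Big).$$

For $k\ge1$, the variable $x$ occurs exactly once in $B_k$, and hence in $e_k(x)$ and in $\mu_k(x)$. So $B_k$ has at most four more free occurrences of $z$ than $B_{k-2}$. The length $\beta_k$ of $B_k$ therefore satisfies $\beta_k\le2\beta_{k-1}+\beta_{k-2}+O(k)$, which gives $\beta_k=2^{O(k)}$.

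<u>Claim 1:</u> Each instance of $(\mathrm a_k)$ or $(\mathrm b_k)$ with terms of length at most $l$ follows propositionally from instances of (Γ1), equality axioms, and critical formulas for instances of $e_1,\dots,e_k$, of total length $l\cdot2^{O(k)}$.

<u>Proof of Claim 1:</u> The formula $(\mathrm a_1)$ is a tautology. For $(\mathrm b_1)$, we pass from $x\rhd y$ to $B_1(x,\langle y,y\rangle)$ by (Γ1) and an equality axiom, and then to $W_1(x)$ by a critical formula. Now let $k\ge2$.

For $(\mathrm a_k)$, set $y=\mu_k(x)$ and $y'=\mu_{k-1}(y)$. The assumption $W_k(x)$ reads

$$x\rhd y\ \wedge\ \big(y\rhd y'\Rightarrow B_{k-2}(y',\mathsf{tl}\,e_k(x))\big).$$

Suppose $W_{k-1}(y)$. Then $(\mathrm a_{k-1})$ gives $y\rhd y'$ and $\neg W_{k-2}(y')$. The former yields $B_{k-2}(y',\mathsf{tl}\,e_k(x))$. From this we get $W_{k-2}(y')$ by a critical formula, or trivially if $k=2$. This is a contradiction.

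For $(\mathrm b_k)$, assume $x\rhd y$ and $\neg W_{k-1}(y)$, and set $y'=\mu_{k-1}(y)$. By $(\mathrm b_{k-1})$ we have

$$y\rhd y'\ \Rightarrow\ B_{k-2}(y',e_{k-2}(y')).$$

So (Γ1) and two equality axioms give $B_k(x,\langle y,e_{k-2}(y')\rangle)$, and a critical formula gives $W_k(x)$.

Each case uses a bounded number of axioms, of length $l\cdot2^{O(k)}$, and one instance of the induction hypothesis, with terms of length $l+2^{O(k)}$. Summing over the at most $k$ levels gives the bound. <u>Q.e.d. (Claim 1)</u>

<u>Claim 2:</u> For $k\ge1$, the term $e_k(x)$ is a matrix of Strahler number $\lceil k/3\rceil$.

<u>Proof of Claim 2:</u> Every term inside $e_k(x)$ has a free variable, and $x$ occurs only as an argument of the first atom. So $x$ is the only independent occurrence, and $e_k(x)$ is a matrix. Write $f_k$ for its function symbol. Its calls are

$$f_{k-1}(\mathsf{hd}\,z),\quad f_{k-3}(\mathsf{hd}\,\mathsf{tl}\,z),\quad f_{k-5}(\mathsf{hd}\,\mathsf{tl}\,\mathsf{tl}\,z),\quad\dots,$$

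as long as the indices are positive. For $k\le3$ there is at most one call, and the Strahler number is $1$. For $k\ge4$, the induction hypothesis shows that the greatest value among the calls is $\lceil(k-1)/3\rceil$. It is attained twice iff it equals $\lceil(k-3)/3\rceil$, that is, iff $k\equiv1\pmod3$. In both cases the result is $\lceil k/3\rceil$. <u>Q.e.d. (Claim 2)</u>

Now insert these definitions into the set of Lemma 3.3. As $x$ occurs only once in $\mu_k(x)$, lengths grow by a factor $2^{O(n)}$. By Claim 1 we obtain a propositionally unsatisfiable set of axioms and instances of $\Gamma$, of total length $2^{O(n)}m^{O(1)}$. One tautology and repeated modus ponens turn it into an ε-proof for $E_{n,m}$, with at most quadratic growth. Claim 2 bounds its Strahler number. **Q.e.d. (Lemma 3.5)**

### 3.4 On the Height of Towers and the Length of Proofs

Let $H(N)$ be the least $h$ such that $\mathrm{HC}(E)\le2_h(1)$ whenever there is an ε-proof for $E$ of length at most $N$.

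**Theorem 3.6** *For the ε-calculus with equality of §2.3, the following hold.*

1. *For each fixed $s\ge2$ and all $m\ge1$, there is an ε-proof of length $m^{O(1)}$ and Strahler number at most $s$ for a formula of Herbrand complexity at least $2_{3s-4}(m)$.*
2. *$H(N)=\Theta(\log N)$. More precisely, $\Omega(\log N)\le H(N)\le3\log_2N+\log^*N+O(1)$.*

**Proof of Theorem 3.6** For item 1, apply Lemmas 3.2 and 3.5 with $n=3s-4$. The same lemmas with $m=1$ give the lower bound in item 2. The upper bound follows from Theorem 3.1 and Corollary 2.5, since $\log^*(N^c)\le\log^*N+O(1)$. **Q.e.d. (Theorem 3.6)**

**Theorem 3.7** *Set $E_n:=E_{n,1}$. The existential closure of $E_n$ has a proof of length $n^{O(1)}$ in the predicate calculus. The least length $N$ of an ε-proof for $E_n$ satisfies*

$$2^{\,n/3-O(\log^*n)}\ \le\ N\ \le\ 2^{O(n)}.$$

*If $=$ is replaced in $E_n$ by an uninterpreted predicate symbol, then the polynomial bound and the exponential lower bound also hold for the calculi without equality.*

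**Proof of Theorem 3.7** The upper bounds are Lemmas 3.4 and 3.5. For the lower bound we may assume $N\le2^n$. Then $N^c\le2_h(1)$ for some $h\le\log^*n+O(1)$. Let $s$ be the Strahler number of a shortest ε-proof. By Lemma 3.2 and Theorem 3.1,

$$2_n(1)\ \le\ \mathrm{HC}(E_n)\ \le\ 2_{3s+1+h}(1).$$

Hence $s\ge(n-1-h)/3$, and Corollary 2.5 gives $N\ge2^s-1$.

Now replace $=$ by a new predicate symbol. The proof of Lemma 3.4 is unaffected, because it uses no equality axioms. Lemma 3.2 remains true, because we may interpret the new symbol as identity. So the same argument applies. **Q.e.d. (Theorem 3.7)**

The lower bound also survives the addition of a substitution rule for free individual variables. Given such a proof of length $N$, unfold it into a tree and move the substitutions back to the axioms. There are at most $2^N$ lines. Each undergoes at most $N$ substitutions, each of which multiplies its length by at most $N$. The result is an ε-proof of length $2^{O(N\log N)}$ without new critical matrices. So its Strahler number is still at most $\log_2(N+1)$, and $h$ in the above proof grows only by a constant.

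## 4 Conclusion

By Theorems 3.1 and 3.6, removing the ε-terms from a quantifier-free proof costs three exponentials for each unit of its Strahler number, up to an additive constant in the height. The tower therefore has logarithmic height in the length of the proof. Proofs of bounded Strahler number have elementarily bounded Herbrand disjunctions, whatever their rank.

Theorem 3.7 gives a precise sense in which the explicit definition of the quantifiers is not trivial. Unfolding it always terminates with a unique result [Wirth, 2016]. Yet the quantifiers can shorten proofs exponentially, and no other translation into the calculus of §2.3 can avoid this loss.

Our argument depends on the freedom that Hilbert's axiom leaves. In Theorem 2.3 we may choose any witness, and we may choose the values for different empty predicates independently. Extensionality and the least-number axioms of arithmetic each remove part of this freedom, and we claim nothing for those calculi. We also leave open the best constant factor in $H(N)=\Theta(\log N)$, and whether three exponentials for each unit of the Strahler number are still necessary without the equality axioms for ε-terms.

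## References

[Ackermann, 1940] W. Ackermann. Zur Widerspruchsfreiheit der Zahlentheorie. *Mathematische Annalen* 117:162–194.

[Baaz & Lolić, 2024] M. Baaz and A. Lolić. Epsilon calculus provides shorter cut-free proofs. arXiv:2401.09183.

[Buss, 2012] S. R. Buss. Sharpened lower bounds for cut elimination. *J. Symbolic Logic* 77(2):656–668.

[Buss & Pudlák, 2026] S. Buss and P. Pudlák. Herbrand game complexity. arXiv:2607.19085.

[Hilbert & Bernays, 1939] D. Hilbert and P. Bernays. *Grundlagen der Mathematik*, Vol. II. Springer.

[Jockusch & Soare, 1972] C. G. Jockusch and R. I. Soare. $\Pi^0_1$ classes and degrees of theories. *Trans. Amer. Math. Soc.* 173:33–56.

[Krivine, 2009] J.-L. Krivine. Realizability in classical logic. *Panoramas et Synthèses* 27:197–229.

[Miyamoto & Moser, 2019] K. Miyamoto and G. Moser. The epsilon calculus with equality and Herbrand complexity. arXiv:1904.11304.

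[Moser & Zach, 2006] G. Moser and R. Zach. The epsilon calculus and Herbrand complexity. *Studia Logica* 82(1):133–155.

[von Neumann & Morgenstern, 1944] J. von Neumann and O. Morgenstern. *Theory of Games and Economic Behavior*. Princeton University Press.

[Orevkov, 1982] V. P. Orevkov. Lower bounds for increasing complexity of derivations after cut elimination. *J. Soviet Mathematics* 20:2337–2350.

[Pudlák, 1998] P. Pudlák. The lengths of proofs. In S. R. Buss (ed.), *Handbook of Proof Theory*, pp. 547–637. Elsevier.

[Statman, 1979] R. Statman. Lower bounds on Herbrand's theorem. *Proc. Amer. Math. Soc.* 75(1):104–107.

[Strahler, 1957] A. N. Strahler. Quantitative analysis of watershed geomorphology. *Trans. Amer. Geophysical Union* 38:913–920.

[Wirth, 2008] C.-P. Wirth. Hilbert's epsilon as an operator of indefinite committed choice. *J. Applied Logic* 6:287–317. arXiv:0902.3749.

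[Wirth, 2016] C.-P. Wirth. The explicit definition of quantifiers via Hilbert's ε is confluent and terminating. arXiv:1611.06389.
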